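# FedCS: Federated Convex Optimization in Square-Root-of-Effective-Dimension Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Newton methods aim at a number of communication rounds that is insensitive to conditioning. Their global guarantees, however, need regular Hessians and depend polynomially on the initial gap or a similar quantity. For general convex losses and many clients, the known way to avoid such dependence is a cutting-plane method, whose round count is linear in the dimension. We show that the square root of the *effective* dimension suffices. First, any sum of convex losses on $\mathbb R^d$, held by arbitrarily heterogeneous clients, can be minimized in $\tilde O(\sqrt d)$ rounds with $O(d^2)$ words per client per round. The number of clients, the conditioning and the accuracy enter only through logarithms. Second, for ridge-regularized objectives, $d$ can be replaced in both bounds by the effective dimension of the Hessian, at the cost of logarithmically many full gradients. The main tool is a smoothing that gives every smooth convex function a strong form of self-concordance, preserved under summation. Local computation is unrestricted.

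## 1 Introduction

In federated learning, $m$ clients minimize the sum of their losses, and synchronization is expensive. First-order methods send short messages but need about $\sqrt\kappa$ rounds at condition number $\kappa$. Newton-type methods send curvature information in the hope of removing this dependence.

Li et al. (2024) proposed FedNS and FedNDES, in which clients upload sketched square-root Hessians. For a model with $M$ parameters, their goal is fast convergence from any starting point, with messages governed by the effective dimension $\tilde d_\lambda\le M$. Their global analysis assumes self-concordance. Besides the doubly logarithmic term, the round bound in their appendix contains a term proportional to the initial objective gap. Rescaling a loss to make it self-concordant inflates this gap, so the global phase can still be polynomially long in the conditioning.

This leaves a basic question. *How many rounds are needed if we know only that the losses are convex and that the effective dimension is small?* We prove that $\tilde O(\tilde d_\lambda^{1/2})$ rounds are enough. Throughout, $\tilde O$ hides polylogarithmic factors in the problem parameters. All proofs are in the appendix.

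**1) A smoothing that can be summed.** Each client replaces its loss by a surrogate that depends only on that loss and one public matrix. The surrogate's third derivative is bounded in a Frobenius norm weighted by its own Hessian (Theorem 1). Such bounds add over clients with the same constant.

**2) Square-root round complexity.** The algorithm `FedCS` minimizes any sum of convex functions on $\mathbb R^d$ in $\tilde O(\sqrt d)$ rounds (Theorem 2). This is the iteration count of Lee and Sidford (2014) for linear programs, now for arbitrary convex losses. To our knowledge, the best previous bound with polynomial communication and logarithmic dependence on the conditioning was $\tilde O(\min\{d,\sqrt{md}\})$.

**3) Effective dimension.** The sketched variant `FedCS-S` takes $\tilde O(\tilde d_\lambda^{1/2})$ rounds and $\tilde O(M+\tilde d_\lambda^{5/2})$ words per client in total (Theorem 3). It needs no linear predictor, self-concordance or Lipschitz Hessian.

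These are results about communication. We do not claim that the surrogates can be evaluated in polynomial time, and we prove no lower bound.

### 1.1 Related Work

**Newton sketch and federated Newton methods.** Pilanci and Wainwright (2017) introduced the Newton sketch, and Lacotte, Wang and Pilanci (2021) reduced its size to the effective dimension. FedNL (Safaryan et al. 2022), FedNS and FLeNS (Gupta et al. 2024) communicate compressed Hessians. Liu et al. (2023) and Doikov, Stich and Jaggi (2024) exploit spectral decay for nonquadratic objectives under regularity assumptions on the Hessian.

**Cutting planes and barriers.** Vempala, Wang and Woodruff (2020) use cutting planes for general distributed convex programs. Ghadiri et al. (2024) give distributed interior-point methods for linear programs. Every convex body has a barrier with parameter $O(d)$ (Nesterov and Nemirovskii 1994; Bubeck and Eldan 2015). Adding one such barrier per client gives parameter $O(md)$, and hence $\tilde O(\sqrt{md})$ rounds. Our third-derivative bound is a weighted relative of strong self-concordance (Laddha, Lee and Vempala 2020).

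**Smoothing.** Gaussian smoothing gives parallel and distributed methods whose round counts are polynomial in the inverse accuracy (Duchi, Bartlett and Wainwright 2012; Scaman et al. 2018; Bubeck et al. 2019). Our surrogate combines it with the double envelope of Lasry and Lions (1986). Each layer corresponds to a proximal average of translates (Bauschke et al. 2008). We follow a path of Gaussian variational approximations (Challis and Barber 2013) with an annealing schedule like that of Kalai and Vempala (2006).

**Random projection.** The outer loop of `FedCS-S` is dual random projection (Zhang et al. 2013). Its analysis by Gaussian widths follows Pilanci and Wainwright (2016) and Lacotte and Pilanci (2020). We bound the relevant width by the pointwise effective dimension, in analogy with the statistical dimension of a cone (Amelunxen et al. 2014).

## 2 Backgrounds

Client $j\in[m]$ holds a convex function $f_j$, with its sample weight absorbed. In one **round**, each client uploads a vector and the server broadcasts the sum. Local computation is free, as in Arjevani and Shamir (2015). A **word** is a number whose bit length is logarithmic in the problem parameters, including the normalized sizes of the gradients $\nabla f_j(0)$.

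We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $c,C$ for positive absolute constants. For a vector $u$ and a symmetric matrix $B$, put
$$\nabla^3f[u,B]=\sum_{i,k,l}\partial_{ikl}f\;u_iB_{kl}.$$
A vector $p$ is an *$\eta$-subgradient* of $f$ at $x$ if $f(z)\ge f(x)+\langle p,z-x\rangle-\eta$ for all $z$. If $\nabla f$ is $\beta$-Lipschitz, this implies
$$|p-\nabla f(x)|\le\sqrt{2\beta\eta}.\tag{1}$$

### 2.1 Moreau Envelopes and Their Inverses

Let $S\succ0$, and let $f$ be convex with $\nabla^2f\preceq S^{-1}/\tau$ in the sense of distributions. For $a>-\tau$, define through convex conjugates
$$\mathcal M_{aS}f=\big(f^*+\tfrac a2\langle\cdot,S\,\cdot\rangle\big)^*.$$
Its value at $x$ is the minimum over $y$ (if $a>0$) or the maximum over $y$ (if $a<0$) of $f(y)+\frac1{2a}(x-y)^\top S^{-1}(x-y)$. It is convex, its Hessian is at most $S^{-1}/(\tau+a)$, and
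$$\nabla\mathcal M_{aS}f\big(y+aS\nabla f(y)\big)=\nabla f(y).\tag{2}$$

### 2.2 Gaussian Variational Approximation

Let $V$ be smooth and strongly convex. Among Gaussians $X\sim N(\mu,\Sigma)$, the functional $\mathbb EV(X)-\frac12\log\det\Sigma$ has a unique minimizer, since it is strongly convex in $(\mu,\Sigma^{1/2})$. By Gaussian integration by parts, the minimizer satisfies
$$\mathbb E\nabla V(X)=0,\qquad \mathbb E\nabla^2V(X)=\Sigma^{-1}.\tag{3}$$

Both expectations add over clients, which makes this functional a natural distributed barrier. To show that its minimizer moves slowly, we want $|\mathbb E\nabla^3V[u,B]|\lesssim|u|\,\|B\|_F$ when $\Sigma=I$.

Gaussian averaging alone does not give this. Consider $\sqrt d\,(|x'|-\sqrt d+d^{-1/4}x_0)_+$ with $x'\in\mathbb R^d$. Its averaged Hessian is of order $I$, but its averaged third derivative at $(e_0,I)$ is of order $d^{3/4}$. The next construction removes this obstruction.

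## 3 Federated Learning with Cascade Smoothing

### 3.1 The Cascade

Let $f$ be convex with $\beta$-Lipschitz gradient. Fix $0\prec S\prec I$ and an integer $n\ge1$, and put $\tau_\ell=2^\ell/\beta$. Define
$$G_n=\mathcal M_{(\tau_n-\tau_0)S}f,\qquad G_{\ell-1}=\mathcal M_{-\tau_{\ell-1}S}\big(G_\ell*N(0,S)\big)\quad(\ell=n,\dots,1).$$
By induction, $G_\ell$ is convex and $\nabla^2G_\ell\preceq S^{-1}/\tau_\ell$, so every step is well defined. The **cascade smoothing** of $f$ is $f^S:=G_0$.

Without the convolutions, the envelopes would cancel and return $f$. With them, the function is averaged once at every scale of curvature.

### 3.2 Federated Cascade Smoothing (`FedCS`)

Suppose we seek accuracy $\varepsilon$ and know that a good point lies within distance $R$ of the origin. Rescale so that $R=\varepsilon=1$, and enlarge the smoothness constant so that $\beta\ge1$. Set
$$n=\lceil C_0\log(2md\beta)\rceil,\qquad\delta=c_1/n,\qquad\zeta=c_2\delta^2,$$
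where the $c_i$ are small absolute constants and $C_0$ is a large one. Define
$$V_{t,S}(x)=t\sum_jf_j^S(x)+\tfrac12|x|^2.$$

Around a Gaussian $(\mu,\Sigma)$ with $A=\Sigma^{1/2}$, we use the chart $\theta=(u,B)$, where $B$ is symmetric and $I+B\succ0$:
$$X_\theta=\mu+A\big(u/\delta+(I+B)g\big),\qquad\Phi_{t,S}(\theta)=\mathbb EV_{t,S}(X_\theta)-\log\det(I+B).$$
The chart carries the norm $|\theta|^2=|u|^2+\|B\|_F^2$.

> **Algorithm 1 (`FedCS`).** Start with $(\mu_0,\Sigma_0)=(0,I)$ and $t_1=4^{-n}$. For $i=1,2,\dots$:
>
> 1. **All parties** take the chart around $(\mu_{i-1},\Sigma_{i-1})$ and set $S_i=\delta^2\Sigma_{i-1}$ and $\theta=0$.
> 2. Repeat $C\delta^{-2}$ times, or $Cn\delta^{-2}$ times if $t_i=3d$:
>    - **Clients** upload $t_i\nabla_\theta\,\mathbb Ef_j^{S_i}(X_\theta)$, with entries rounded to multiples of $16^{-n}$.
>    - **The server** broadcasts the sum. Everyone adds the public terms of $\nabla\Phi_{t_i,S_i}(\theta)$ and takes a gradient step of size $c\delta^2$.
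> 3. Let $(\mu_i,\Sigma_i)$ be the mean and covariance of $X_\theta$. If $t_i=3d$, return $\mu_i$. Otherwise set $t_{i+1}=\min\{3d,(1+c_3\zeta/\sqrt d)\,t_i\}$.

**Complexity Analysis.** A message is a linear image of the averaged gradient and Hessian of a surrogate, so it has $O(d^2)$ entries. There are $O(n\sqrt d/\zeta)=O(n^3\sqrt d)$ stages and $O(n^5\sqrt d)$ rounds.

### 3.3 Cascade Smoothing with Sketching (`FedCS-S`)

Now consider $L(w)=f(w)+\frac\lambda2|w|^2$ on $\mathbb R^M$, where $f=\sum_jf_j$. Let $w^*$ be its minimizer, and suppose $|w^*|\le R$ and $\nabla^2f\preceq\kappa\lambda I$ with $\kappa\ge1$. Rescale so that $\lambda=1$.

> **Algorithm 2 (`FedCS-S`).** Start with $w=0$ and $\rho=R$. Repeat $T$ times:
>
> 1. **All parties** draw $\Omega\in\mathbb R^{M\times k}$ with independent $N(0,1/k)$ entries, using shared randomness.
> 2. Use `FedCS` to find a point $z$ within distance $\rho/(24\kappa\sqrt M)$ of
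> $$z^*=\arg\min_{z\in\mathbb R^k}\ f(w+\Omega z)+\langle w,\Omega z\rangle+\tfrac12|z|^2.$$
> 3. **Clients** upload $\nabla f_j(w+\Omega z)$, with total rounding error at most $\rho/8$.
> 4. **The server** broadcasts the sum. Everyone sets $w$ to its negative and halves $\rho$.

**Complexity Analysis.** Only $T$ rounds carry vectors of length $M$. Every other round carries $O(k^2)$ words per client.

## 4 Theoretical Guarantees

### 4.1 Guarantees for the Cascade

**Theorem 1 (Cascade smoothing).** *Let $f$ be convex with $\beta$-Lipschitz gradient, and let $0\prec S\prec I$. Then $f^S$ is smooth and convex, and $H:=\nabla^2f^S(x)\preceq\beta S^{-1}$. For a vector $u$ and a symmetric matrix $B$, put*
$$Q=\sqrt{u^\top Hu}\ \sqrt{\operatorname{tr}\big(S^{-1}B(H+\beta2^{-n}S^{-1})B\big)}.$$
*At every $x$:*

- *(a) $|\nabla^3f^S(x)[u,B]|\le4Q$.*
- *(b) $\big|\frac d{ds}\langle\nabla f^{S+sB}(x),u\rangle\big|_{s=0}\big|\le3nQ$.*
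- *(c) $\nabla f^S(x)$ is an $n\operatorname{tr}(SH)$-subgradient of $f$ at $x$.*

Apart from an exponentially small term, both factors of $Q$ involve the function's own Hessian. By Cauchy–Schwarz, a sum of surrogates therefore obeys the same bounds with the summed Hessian. A client pays only for the directions in which it contributes curvature, which is why the factor $m$ disappears.

### 4.2 Convergence Analysis for `FedCS`

**Assumption 1.** Each $f_j:\mathbb R^d\to\mathbb R$ is convex with $\beta$-Lipschitz gradient. For $F=\sum_jf_j$, some $x^\circ$ with $|x^\circ|\le R$ satisfies $F(x^\circ)\le\inf F+\varepsilon$.

**Theorem 2 (Square-root round complexity).** *Under Assumption 1, the deterministic algorithm `FedCS` returns $x$ with $F(x)\le\inf F+3\varepsilon$ after*
$$O\Big(\sqrt d\,\log^5\big(2md(1+\beta R^2/\varepsilon)\big)\Big)$$
*rounds. In each round, each client sends and receives $O(d^2)$ words.*

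Since $\beta$ appears only inside the logarithm, smoothness is inessential.

**Corollary 1 (Nonsmooth losses).** *Let each $f_j$ be convex and $\Gamma$-Lipschitz, and let $F$ have a minimizer of norm at most $R$. Then a $4\varepsilon$-optimal point can be found in $O(\sqrt d\log^5(2md(1+\Gamma R/\varepsilon)))$ rounds of $O(d^2)$ words.*

Taking $f_j=\operatorname{dist}(\cdot,K_j)$ covers feasibility for arbitrary convex sets held by different clients.

### 4.3 Convergence Analysis for `FedCS-S`

**Assumption 2.** Each $f_j:\mathbb R^M\to\mathbb R$ is convex and $C^2$, $\nabla^2f\preceq\kappa\lambda I$ with $\kappa\ge1$, and $|w^*|\le R$.

We use the effective dimension of Lacotte, Wang and Pilanci (2021) and Li et al. (2024):
$$\tilde d_\lambda=\sup_w\operatorname{tr}\big(\nabla^2f(w)(\nabla^2f(w)+\lambda I)^{-1}\big).$$
Any known upper bound can be used in its place.

**Theorem 3 (Effective dimension).** *Let $\varepsilon,p\in(0,1)$, $T=\lceil\log_2(1/\varepsilon)\rceil$ and $k=\lceil C(\tilde d_\lambda+\log(3T/p))\rceil$. Under Assumption 2, with probability at least $1-p$, `FedCS-S` returns $w$ with $|w-w^*|\le\varepsilon R$ after*
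$$O\big(\sqrt k\,\Lambda^5\,T\big)\ \text{rounds},\qquad\Lambda=\log(2mMk\kappa).$$
*Each client sends and receives $O\big((M+k^{5/2}\Lambda^5)T\big)$ words in total.*

The hypothesis is pointwise. The directions of large curvature may change with $w$ and need not lie in a common low-dimensional subspace.

## 5 Compared with Related Work

Table 1 lists global guarantees in ambient dimension $M$, with logarithmic factors omitted. Here $\Delta_0$ is the initial gap in the self-concordant normalization.

| Method | Losses | Rounds | Words per client per round |
|---|---|---|---|
| Accelerated gradient | smooth, strongly convex | $\sqrt\kappa$ | $M$ |
| FedNDES | self-concordant | $1+\Delta_0$ | at least $\tilde d_\lambda M$ |
| Cutting planes | convex | $M$ | $M$ |
| Sum of universal barriers | convex | $\sqrt{mM}$ | $M^2$ |
| `FedCS` | convex | $\sqrt M$ | $M^2$ |
| `FedCS-S` | smooth convex plus ridge | $\tilde d_\lambda^{1/2}$ | $\tilde d_\lambda^{\,2}$, or $M$ in $T$ rounds |

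*Table 1: Global communication guarantees for heterogeneous clients.*

**Compared with first-order methods.** The dependence on $\kappa$ falls from polynomial to polylogarithmic. Cutting planes share this property, but their round count is the square of ours even before sketching.

**Compared with Newton-type methods.** Newton's method remains faster near the solution of a problem with a regular Hessian. Our bounds cover the global phase and require no such regularity. Like the exact federated Newton method, our algorithms use only sums of client messages.

## 6 Conclusion

Convex federated learning can be solved to high accuracy in a number of rounds proportional, up to logarithms, to the square root of the effective dimension. The proof rests on a local smoothing whose regularity survives summation over clients. Two questions remain: whether a comparable surrogate can be evaluated in polynomial time, and whether the same round count is possible with messages linear in $\tilde d_\lambda$.

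## A Proofs

### A.1 Proof of Theorem 1

Convexity and the Hessian bound were noted in Section 3.1. The construction and claims (a)–(c) commute with invertible affine changes of variables. We may therefore assume $S=I$, and we use only that $0\preceq\nabla^2G_\ell\preceq I/\tau_\ell$.

**Regularity.** The function $G_n$ is $C^1$ in $(S,x)$. Its gradient in $x$ is Lipschitz, so its Hessian exists almost everywhere. After the first convolution, the function is $C^\infty$ in $x$ and each $x$-derivative is $C^1$ in $S$. These derivatives grow at most polynomially in $x$, locally uniformly in $S$. Later convolutions preserve these properties. So do the inverse envelopes, by the inverse function theorem, because the map in (2) has Jacobian between $I/2$ and $I$. This justifies the differentiations under expectations below.

**One layer.** Fix $\ell\ge1$ and $x$. Write $\tau=\tau_\ell$ and $P=G_\ell*N(0,I)$. Let $y$ solve $x=y-\frac\tau2\nabla P(y)$, and put
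$$\phi=\nabla G_\ell(y+g),\qquad H=\nabla^2G_\ell(y+g),\qquad\bar\phi=\mathbb E\phi,\qquad\bar H=\mathbb EH.$$
Then $J:=\partial y/\partial x=(I-\frac\tau2\bar H)^{-1}$ satisfies $I\preceq J\preceq2I$. By (2),
$$\nabla G_{\ell-1}(x)=\bar\phi,\qquad H':=\nabla^2G_{\ell-1}(x)=\bar HJ=\tfrac2\tau(J-I).$$
Let $v=Ju$, and let $Z$ be the derivative of $\nabla^2P$ at $y$ in direction $v$. Differentiating $J$ gives
$$\nabla^3G_{\ell-1}(x)[u,B]=\langle Z,JBJ\rangle.\tag{4}$$

We track two nonnegative quantities at level $\ell$, together with their counterparts at level $\ell-1$:
$$\begin{aligned}e&=v^\top(H-\tau H^2)v,&e'&=u^\top\big(H'-\tfrac\tau2H'^2\big)u,\\ b&=\operatorname{tr}\big(B(H+I/\tau_n)B\big),&b'&=\operatorname{tr}\big(B(H'+I/\tau_n)B\big).\end{aligned}$$
Substituting $u=J^{-1}v$ gives $e'=v^\top(\bar H-\tau\bar H^2)v$. Gaussian integration by parts gives $Z=\mathbb E[(H-\bar H)v\,g^\top]$. By Bessel's inequality,
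$$e'-\mathbb Ee=\tau\,\mathbb E|(H-\bar H)v|^2\ge\tau\|Z\|_F^2.\tag{5}$$

The matrices $J$ and $\bar H$ commute, and $J-I=\frac\tau2\bar HJ\preceq\tau\bar H$. Hence
$$(J-I)^2\preceq\tau\bar H(J-I)=\tau(H'-\bar H).$$
Since $JBJ-B=(J-I)BJ+B(J-I)$, it follows that
$$\|JBJ-B\|_F\le3\|(J-I)B\|_F\le3\sqrt{\tau(b'-\mathbb Eb)}.\tag{6}$$
In particular, $\mathbb Ee\le e'$ and $\mathbb Eb\le b'$.

**Part (a).** We show by downward induction on $\ell$ that
$$|\nabla^3G_{\ell-1}(x)[u,B]|\le4\sqrt{e'b'}\qquad\text{for all }x,u,B.$$
For $\ell=n$, (4) and (5) bound the left side by $4\|B\|_F\sqrt{e'/\tau_n}\le4\sqrt{e'b'}$.

For $\ell<n$, the induction hypothesis and Cauchy–Schwarz give
$$|\langle Z,B\rangle|=|\mathbb E\nabla^3G_\ell(y+g)[v,B]|\le4\sqrt{\mathbb Ee\;\mathbb Eb}.$$
Combining this with (5) and (6), and applying Cauchy–Schwarz again,
$$|\langle Z,JBJ\rangle|\le4\sqrt{\mathbb Ee\;\mathbb Eb}+3\sqrt{(e'-\mathbb Ee)(b'-\mathbb Eb)}\le4\sqrt{e'b'}.$$
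At $\ell=1$ we have $\sqrt{e'b'}\le Q$, which proves (a). The same estimates show that $|\langle Z,B\rangle|\le4\sqrt{e'b'}$ at every level.

**Part (b).** Let a dot denote the derivative along $S=I+sB$ at $s=0$, and define
$$r_\ell=\dot G_\ell+\tfrac12(\tau_\ell-\tau_0)\,\nabla G_\ell^\top B\,\nabla G_\ell.$$
Then $r_0=\dot G_0$. The envelope theorem gives $r_n=0$ and $\dot G_{\ell-1}(x)=\dot P(y)+\frac\tau4\bar\phi^\top B\bar\phi$. The heat equation gives $\dot P(y)=\mathbb E\dot G_\ell(y+g)+\frac12\operatorname{tr}(B\bar H)$. Therefore
$$r_{\ell-1}(x)=\mathbb Er_\ell(y+g)+\tfrac12\operatorname{tr}(B\bar H)-\tfrac12(\tau-\tau_0)\,\mathbb E(\phi-\bar\phi)^\top B(\phi-\bar\phi).$$
Differentiating in direction $u$,
$$\langle\nabla r_{\ell-1}(x),u\rangle=\mathbb E\langle\nabla r_\ell(y+g),v\rangle+\tfrac12\langle Z,B\rangle-(\tau-\tau_0)\,\mathbb E(\phi-\bar\phi)^\top B(H-\bar H)v.$$

The Gaussian Poincaré inequality gives $\mathbb E|B(\phi-\bar\phi)|^2\le\mathbb E\|BH\|_F^2\le b'/\tau$. Together with (5), this bounds the last term in absolute value by $\sqrt{e'b'}$. The middle term is at most $2\sqrt{e'b'}$ in absolute value. By downward induction,
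$$|\langle\nabla r_{\ell-1}(x),u\rangle|\le3(n-\ell+1)\sqrt{e'b'}.$$
The case $\ell=1$ is (b).

**Part (c).** We claim that $\nabla G_\ell(x)$ is an $(n-\ell)\operatorname{tr}\nabla^2G_\ell(x)$-subgradient of $f$ at the point $x-(\tau_\ell-\tau_0)\nabla G_\ell(x)$. For $\ell=n$, this follows from (2).

Assume the claim at level $\ell$, and put $Y=y+g-(\tau-\tau_0)\phi$. Then
$$\mathbb EY=x-(\tau_{\ell-1}-\tau_0)\bar\phi,\qquad\mathbb E\langle\phi-\bar\phi,Y-\mathbb EY\rangle\le\mathbb E\langle\phi,g\rangle=\operatorname{tr}\bar H.$$
Averaging the subgradient inequalities and applying Jensen's inequality gives, for every $z$,
$$f(z)\ge f(\mathbb EY)+\langle\bar\phi,z-\mathbb EY\rangle-(n-\ell+1)\operatorname{tr}\bar H.$$
Since $\bar H\preceq H'$, the claim holds at level $\ell-1$. Level $0$ is (c). ∎

### A.2 Convergence Analysis for `FedCS`

We use the normalization $R=\varepsilon=1$ and $\beta\ge1$. The constants in the three lemmas below do not depend on $c_1,c_2,c_3\le1/10$. We fix those afterwards, and finally choose $C_0$ large enough that
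$$2^n\ge100\,md\beta/\zeta.\tag{7}$$

Write $\|D\|_S=\|S^{-1/2}DS^{-1/2}\|_F$. Let $\operatorname{dist}$ be the distance on Gaussians induced by the affine-invariant Riemannian metric
$$\delta^2\dot\mu^\top\Sigma^{-1}\dot\mu+\tfrac14\|\dot\Sigma\|_\Sigma^2.$$
In any of our charts, this metric is Euclidean at $\theta=0$. Its norm is within a factor $10/9$ of the Euclidean norm on $|\theta|\le1/10$. We use three facts:

- Two points of that ball are at distance at most $2|\theta-\theta'|$.
- A point at distance $r\le1/20$ from the center has $|\theta|\le2r$.
- Gaussians at distance $r$ have covariances within a factor $e^{2r}$ of each other.

**Lemma 1 (Conditioning).** *Take the chart around $(\mu,\Sigma)$. Suppose $0\le t\le3d$, $S\prec I$ and $\frac12\delta^2\Sigma\preceq S\preceq2\delta^2\Sigma$. Let $|\theta|\le1/10$, and suppose that $W(\theta):=A\,\mathbb E\nabla^2V_{t,S}(X_\theta)\,A$ lies between $I/2$ and $2I$. For a direction $\dot\theta$, put $\|\dot\theta\|_\Phi^2=\nabla^2\Phi_{t,S}(\theta)[\dot\theta,\dot\theta]$. Then:*

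- *(i) $c|\dot\theta|^2\le\|\dot\theta\|_\Phi^2\le C\delta^{-2}|\dot\theta|^2$.*
- *(ii) The derivative of $W$ along $\dot\theta$ has Frobenius norm at most $C\delta^{-2}|\dot\theta|$.*
- *(iii) The derivative of $\langle\nabla\Phi_{t,S}(\theta),\dot\theta\rangle$ along $\dot S$ has absolute value at most $Cn\delta\,\|\dot S\|_S\|\dot\theta\|_\Phi$.*

*Proof.* Change variables so that $A=I$, and write $V=V_{t,S}$. Its quadratic term is convex, has zero third derivative, and does not depend on $S$. For a random vector $v$, define the seminorm
$$N(v)=\big(\mathbb E\,v^\top\nabla^2V(X_\theta)\,v\big)^{1/2}.$$

We have $S^{-1}\preceq2\delta^{-2}I$, and (7) gives $W+tm\beta2^{-n}S^{-1}\preceq3I$. Sum Theorem 1(a) and (b) over the clients, and apply Cauchy–Schwarz to both the sum and the expectation. For symmetric $D$, this gives
$$|\mathbb E\nabla^3V(X_\theta)[v,D]|\le10\,\delta^{-1}N(v)\|D\|_F,\tag{8}$$
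$$|\mathbb E\langle\partial_S\nabla V(X_\theta)[D],v\rangle|\le8n\,\delta^{-1}N(v)\|D\|_F.\tag{9}$$

Let $\dot\theta=(\dot u,\dot B)$, so that $\dot X=\dot u/\delta+\dot Bg$. Let $D$ be the symmetric part of $\dot B(I+B)$. Gaussian integration by parts and (8) give
$$\begin{aligned}N(\dot Bg)^2&=\operatorname{tr}(\dot BW\dot B)+\mathbb E\nabla^3V(X_\theta)[\dot Bg,D]\\&\le2\|\dot B\|_F^2+11\delta^{-1}N(\dot Bg)\|\dot B\|_F.\end{aligned}$$
Hence $N(\dot Bg)\le13\delta^{-1}\|\dot B\|_F$. Also, $N(\dot u)$ is within a factor $\sqrt2$ of $|\dot u|$. The triangle inequality yields
$$N(\dot X)\le15\delta^{-1}|\dot\theta|,\qquad|\dot u|\le\sqrt2\,\big(\delta N(\dot X)+13\|\dot B\|_F\big).$$

Now $\|\dot\theta\|_\Phi^2=N(\dot X)^2+\operatorname{tr}\big(((I+B)^{-1}\dot B)^2\big)$, and the last term is within a factor $2$ of $\|\dot B\|_F^2$. This proves (i). Part (ii) is (8) with $v=\dot X$. Part (iii) is (9) with $v=\dot X$, since $\|\dot S\|_F\le2\delta^2\|\dot S\|_S$. ∎

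Let $z(t,S)=(\mu,\Sigma)$ be the Gaussian variational approximation of $V_{t,S}$. By (3), $\Sigma\preceq I$. By the implicit function theorem, $z$ is $C^1$ in $(t,S)$. Call the pair $(t,S)$ **matched** if $0<t\le3d$ and $\frac12\delta^2\Sigma\preceq S\preceq2\delta^2\Sigma$.

**Lemma 2 (Accuracy).** *If $(t,S)$ is matched and $X\sim N(\mu,\Sigma)$, then $\mathbb E|X|^2\le11d$ and $F(\mu)\le F(x^\circ)+3d/t$.*

*Proof.* By (3) and integration by parts, $\mathbb E\langle\nabla V(X),X-x^\circ\rangle=d$. By Theorem 1(c) and $|x^\circ|\le1$,
$$\langle\nabla V(X),X-x^\circ\rangle\ge t\big(F(X)-F(x^\circ)\big)-n\operatorname{tr}\big(S\nabla^2V(X)\big)+\tfrac12|X|^2-\tfrac12.$$
The trace term has expectation $n\operatorname{tr}(S\Sigma^{-1})\le2n\delta^2d\le d$. Jensen's inequality therefore gives
$$t\big(F(\mu)-F(x^\circ)\big)+\tfrac12\mathbb E|X|^2\le2d+\tfrac12.$$
The first term is at least $-t\ge-3d$, so both claims follow. ∎

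**Lemma 3 (Speed of the path).** *Along a $C^1$ curve of matched pairs, the speed of $z(t,S)$ is at most*
$$C\big(\sqrt d\,|\dot t|/t+n\delta\,\|\dot S\|_S\big).$$

*Proof.* Use the chart around the current minimizer. There $W(0)=I$ by (3), so Lemma 1 applies. Let $\dot\theta$ be the velocity of the minimizer. Differentiating $\nabla\Phi=0$ gives
$$\|\dot\theta\|_\Phi^2=-\dot t\,\langle\partial_t\nabla\Phi,\dot\theta\rangle-\langle\partial_S\nabla\Phi[\dot S],\dot\theta\rangle.$$
Since $\Phi$ is affine in $t$ and $\nabla\Phi=0$,
$$t\,\langle\partial_t\nabla\Phi,\dot\theta\rangle=\operatorname{tr}\dot B-\mathbb E\langle X,\dot X\rangle.$$
We have $\|\dot B\|_F^2+\mathbb E|\dot X|^2\le\|\dot\theta\|_\Phi^2$ because $\nabla^2V\succeq I$. By Lemma 2, the last display is therefore at most $C\sqrt d\,\|\dot\theta\|_\Phi$ in absolute value. Bound the $\dot S$ term by Lemma 1(iii), divide by $\|\dot\theta\|_\Phi$, and apply Lemma 1(i). ∎

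**Proof of Theorem 2.** Let $z_i=(\mu_i,\Sigma_i)$ and $z_i^*=z(t_i,S_i)$. We prove by induction that
$$\text{(I}_i\text{)}\ \ \operatorname{dist}(z_{i-1},z_i^*)\le\tfrac34\zeta,\qquad\text{(II}_i\text{)}\ \ \operatorname{dist}(z_i,z_i^*)\le\tfrac14\zeta.$$
Every kernel $S$ below is $\delta^2$ times the covariance of a Gaussian within distance $2\zeta$ of an exact minimizer. Hence $S\preceq2\delta^2I\prec I$, and the cascade is defined.

*Step 1: (I$_1$) holds.* Put $F^S=\sum_jf_j^S$ with $S=\delta^2I$. By Theorem 1, $\nabla^2F^S\preceq m\beta\delta^{-2}I$, and $\nabla F^S(x)$ is an $nm\beta d$-subgradient of $F$ at $x$. Also, $0$ is a $1$-subgradient of $F$ at $x^\circ$. Thus (1) gives $|\mathbb E\nabla F^S(g)|\le5m\beta\sqrt{nd}$.

In the chart around $(0,I)$, it follows that $|\nabla\Phi(0)|\le7t_1m\beta d\,\delta^{-2}\le2^{-n}$. In this chart $\Phi$ is $1$-strongly convex, so its minimizer has norm at most $2^{-n}\le\zeta/100$.

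*Step 2: (I$_i$) implies (II$_i$).* In the chart around $z_{i-1}$, the minimizer $\theta^*=(u^*,B^*)$ has norm at most $2\zeta$. By (3), $W(\theta^*)=(I+B^*)^{-2}$. Apply Lemma 1(ii) and continuity along segments from $\theta^*$. On the ball $|\theta-\theta^*|\le2\zeta$, this gives
$$\|W(\theta)-I\|\le C\zeta\delta^{-2}=Cc_2<\tfrac12,$$
provided $c_2$ is small. So Lemma 1(i) holds throughout this ball, which contains the starting point $0$.

The total rounding error in a gradient is at most $2md\,16^{-n}\le8^{-n}$. A step of size $\alpha=c\delta^2$ therefore satisfies
$$|\theta^+-\theta^*|\le(1-c'\alpha)|\theta-\theta^*|+\alpha\,8^{-n}$$
for an absolute $c'>0$. The iterates stay in the ball and come within $\zeta/8$ of $\theta^*$ in $C\delta^{-2}$ steps. This proves (II$_i$). In the longer final stage they come within $4^{-n}$.

*Step 3: (I$_i$) and (II$_i$) imply (I$_{i+1}$).* Join $z_{i-1}$ to $z_i$ by a geodesic, which has length at most $\zeta$. Let $S$ be $\delta^2$ times the covariance along it. Then $S$ moves from $S_i$ to $S_{i+1}$ with $\int\|\dot S\|_S\le2\zeta$. At the same time, move $t$ geometrically from $t_i$ to $t_{i+1}$.

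As long as $z(t,S)$ has travelled at most $\zeta$, it is within $3\zeta$ of every point of the geodesic, so $(t,S)$ is matched. Lemma 3 then bounds the distance travelled by $C(c_3+2c_1)\zeta$. This is at most $\zeta/2$ for small $c_1$ and $c_3$. By continuity, the bound holds along the whole curve. Hence $\operatorname{dist}(z_i^*,z_{i+1}^*)\le\zeta/2$, which together with (II$_i$) gives (I$_{i+1}$).

*Step 4: output and message length.* At $t=3d$, Lemma 2 shows that the exact mean $\mu^*$ satisfies $F(\mu^*)\le\inf F+2$. By (1), $|\nabla F(\mu^*)|\le2\sqrt{m\beta}$. The output is within $2^{-n}$ of $\mu^*$, so smoothness and (7) bound its value by $\inf F+3$.

By Theorem 1, (1) and Lemma 2, every transmitted entry has magnitude at most $2^{O(n)}(1+\max_j|\nabla f_j(0)|)$. After rounding, it fits in one word. The iterates are never transmitted, because every party computes them from the broadcast sums. The rounds were counted in Section 3.2. ∎

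**Proof of Corollary 1.** Replace each $f_j$ by its Euclidean Moreau envelope with smoothness $\beta=m\Gamma^2/\varepsilon$. The new sum lies between $F-\varepsilon/2$ and $F$. A minimizer of $F$ therefore satisfies Assumption 1 for the new sum. The output of Theorem 2 is then $4\varepsilon$-optimal for $F$. ∎

### A.3 Convergence Analysis for `FedCS-S`

For a bounded set $U\subset\mathbb R^M$, let $\omega(U)=\mathbb E\sup_{x\in U}\langle g,x\rangle$. We use the matrix deviation inequality of Liaw et al. (2017). If $0\in U$ and $s\ge1$, then with probability at least $1-2e^{-s^2}$,
$$\sup_{x\in U}\big||\Omega^\top x|-|x|\big|\le\frac C{\sqrt k}\Big(\omega(U)+s\sup_{x\in U}|x|\Big).\tag{10}$$

**Lemma 4 (One sketch contracts).** *Let $\lambda=1$, $|w-w^*|\le\rho$, $s\ge1$ and $k\ge C(\tilde d_\lambda+s^2)$. With probability at least $1-2e^{-s^2}$, the point $w^+=-\nabla f(w+\Omega z^*)$ satisfies $|w^+-w^*|\le\rho/4$.*

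*Proof.* Define
$$h(x)=f(w^*+x)-f(w^*)-\langle\nabla f(w^*),x\rangle.$$
Both $h$ and $h^*$ are nonnegative and vanish at $0$. Put $r=\rho/4$, $a=w-w^*$ and
$$K=\{y:h^*(y)+|y|^2\le r^2\}.$$

*The width of $K$.* Consider the Moreau envelope $h_1(x)=\max_y\{\langle x,y\rangle-h^*(y)-\frac12|y|^2\}$. Its Hessian has the form $H(H+I)^{-1}$, where $H$ is a Hessian of $f$. Its Laplacian is therefore at most $\tilde d_\lambda$. Since $h_1(0)=0$, the heat equation gives $\mathbb Eh_1(\sigma g)\le\sigma^2\tilde d_\lambda/2$. For $y\in K$ we have $\sigma\langle g,y\rangle\le h_1(\sigma g)+r^2$. Optimizing over $\sigma>0$ gives
$$\omega(K)\le r\,(2\tilde d_\lambda)^{1/2}.$$

Let $\Delta=I-\Omega\Omega^\top$ and $q(x)=x^\top\Delta x$. The set $U=K\cup(K+a)$ has radius at most $5r$ and width at most $\omega(K)+4r$. By (10), with the stated probability, $|q|\le r^2/4$ on $U$.

*Contraction.* Optimality of $z^*$ gives $z^*=\Omega^\top(w^+-w)$, and optimality of $w^*$ gives $\nabla f(w^*)=-w^*$. Hence $y=w^*-w^+$ is the gradient of $h$ at $a-\Omega\Omega^\top(y+a)$. Fenchel's equality and $h\ge0$ give
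$$h^*(y)+|\Omega^\top y|^2\le\langle y,\Delta a\rangle.$$
The left side is convex in $y$ and vanishes at $0$, so the inequality holds on the whole segment $[0,y]$.

Suppose $y\notin K$. Then some $y'$ on this segment satisfies $h^*(y')+|y'|^2=r^2$, and so
$$r^2\le\langle y',\Delta(y'+a)\rangle=\tfrac12\big(q(y'+a)+q(y')-q(a)\big)\le\tfrac38r^2.$$
This is a contradiction. Thus $y\in K$, and $|y|\le r$. ∎

**Proof of Theorem 3.** Take $s^2=\log(3T/p)$. The standard bound on the norm of a Gaussian matrix gives $\|\Omega\|\le3\sqrt M$ with probability at least $1-e^{-s^2}$. Consider an iteration that starts with $|w-w^*|\le\rho$, and in which this bound and Lemma 4 both hold.

Assign the public quadratic term of the sketched problem to the first client. Each local function then has $O(\kappa M)$-Lipschitz gradient. Their sum is $1$-strongly convex, and
$$|z^*|\le\|\Omega\|\,|w^+-w|\le4\sqrt M\rho.$$
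Objective accuracy $c\rho^2/(\kappa^2M)$ thus gives the distance required in step 2. By Theorem 2, this takes $O(\sqrt k\,\Lambda^5)$ rounds of $O(k^2)$ words.

Replacing $z^*$ by $z$ changes the gradient by at most $\kappa\|\Omega\|\,|z-z^*|\le\rho/8$, and rounding adds at most $\rho/8$. The new iterate is therefore within $\rho/2$ of $w^*$. Each iteration fails with conditional probability at most $3e^{-s^2}=p/T$. A union bound over the $T$ iterations completes the proof. ∎
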